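# A Short Proof of a Convergence Theorem for a System of Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdioui and Chadli proved strong convergence of an auxiliary principle algorithm for a system of generalized mixed equilibrium problems. They assume strongly monotone bifunctions, Lipschitz data satisfying a contraction condition, and parameters tending to infinity. We give a short, self-contained proof of their theorem. Existence follows from separation in $\mathbb R^m$ and weak compactness, with no KKM-type theorem and no coercivity hypothesis. A single stability estimate then gives both the convergence of the iterates and the identification of the limit. The skew-symmetric term must be convex in the test variable, as it is in the original argument. The printed hypothesis names the other variable, and an example shows that this correction is necessary.

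## 1. Introduction and Statement of the Problem

Given a nonempty closed convex subset $K$ of a real Banach space and a bifunction $G:K\times K\to\mathbb R$, the equilibrium problem is to

$$
\text{find } \bar x\in K \text{ such that } G(\bar x,y)\ge 0\quad \forall y\in K. \tag{1.1}
$$

This formulation covers minimization problems, saddle points and variational inequalities; see Blum and Oettli [1]. Coupled problems containing variational-like terms were treated through auxiliary problems by Kazmi and Khan [2], Ding and Wang [3], and Ding [4]. Mahdioui and Chadli [5] weakened the continuity assumptions of [4]. Their main result, [5, Theorem 3.5], gives strong convergence of the resulting algorithm under strong monotonicity, Lipschitz and contraction conditions. These are listed in Theorem 3.4 below.

The proof in [5] has three stages. The auxiliary problem is solved by a quoted theorem from [6], which contains Ky Fan's minimax inequality, together with a coercivity analysis. The iterates are then shown to be Cauchy. Finally, a term-by-term passage to the limit and a second monotonicity argument show that the limit is a solution.

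We replace the first stage by a direct convexity argument. We merge the other two by regarding each iterate as an approximate solution of an ordinary strongly monotone equilibrium problem, in which the coupling term is frozen. One estimate compares any two such approximate solutions. Applied to consecutive iterates, it gives convergence. Applied to an iterate and an exact solution, it identifies the limit.

Let $I=\{1,2\}$. For $i\in I$, let $K_i$ be a nonempty closed convex subset of a real Banach space $X_i$. Write $\mathcal{CB}(X_i^*)$ for the nonempty closed bounded subsets of $X_i^*$, with the Hausdorff metric $\mathcal H$. Indices on norms and pairings are omitted. The data are

$$
R_i:K_1\to\mathcal{CB}(X_1^*),\qquad A_i:K_2\to\mathcal{CB}(X_2^*),\qquad N_i:X_1^*\times X_2^*\to X_i^*,
$$

$$
\eta_i:X_i\times X_i\to X_i,\qquad F_i,\psi_i:K_i\times K_i\to\mathbb R,\qquad w_i\in X_i^*.
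$$

For $p\in X_i^*$ and $x,y\in K_i$, put

$$
G_i^p(x,y)=F_i(x,y)+\langle p,\eta_i(y,x)\rangle+\psi_i(x,y)-\psi_i(x,x). \tag{1.2}
$$

The system (SGMEP) asks for $\bar x_i\in K_i$, $\bar u_i\in R_i(\bar x_1)$ and $\bar v_i\in A_i(\bar x_2)$, $i\in I$, such that

$$
G_i^{\bar p_i}(\bar x_i,y)\ge0\quad\forall y\in K_i,\qquad\text{where } \bar p_i=N_i(\bar u_i,\bar v_i)-w_i. \tag{1.3}
$$

### 1.1. Some Particular Cases

1. With $F_i\equiv0$ and $K_i=X_i$ reflexive, (1.3) is the system of [3].
2. If, in addition, the spaces are Hilbert spaces, $w_i=0$, and $R_i,A_i$ are the identity maps, it is the system of [2].

These are cases of the problem only: the convergence theorem, here as in [5], needs $F_i$ to be strongly monotone.

Section 2 proves the existence lemma and the stability estimate. Section 3 applies them to the auxiliary problem and the algorithm. Section 4 compares the argument with earlier work.

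## 2. Preliminaries

In this section $K$ is a nonempty closed convex subset of a real Banach space $X$. We use three textbook facts:

- In $\mathbb R^m$, a compact convex set can be strictly separated from a closed convex set that it does not meet.
- A convex lower semicontinuous function $K\to\mathbb R$ has a continuous affine minorant.
- Closed bounded convex subsets of a reflexive space are weakly compact.

*Definition 2.1.* A bifunction $G:K\times K\to\mathbb R$ is called

(i) *monotone* if $G(x,y)+G(y,x)\le0$, and *$\sigma$-strongly monotone*, with $\sigma>0$, if $G(x,y)+G(y,x)\le-\sigma\|x-y\|^2$, for all $x,y\in K$;

(ii) *upper hemicontinuous* if each $G(\cdot,y)$ is upper semicontinuous on line segments in $K$;

(iii) *skew-symmetric* if $G(x,x)-G(x,y)-G(y,x)+G(y,y)\ge0$ for all $x,y\in K$;

(iv) *standard* if it is upper hemicontinuous, vanishes on the diagonal, and each $G(x,\cdot)$ is convex and lower semicontinuous.

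Sums and positive multiples of standard bifunctions are standard.

**Lemma 2.2.** *If $X$ is reflexive and $G$ is standard and $\sigma$-strongly monotone, then (1.1) has exactly one solution.*

*Proof.* Put

$$
H(y,x)=G(y,x)+\tfrac{\sigma}{2}\|x-y\|^2,\qquad C(y)=\{x\in K:H(y,x)\le0\}.
$$

Then $H$ is monotone, and each $H(y,\cdot)$ is convex and lower semicontinuous. The set $C(y)$ is closed and convex. It is bounded because $G(y,\cdot)$ has a continuous affine minorant while the added term grows quadratically. Hence it is weakly compact.

Take $y_1,\dots,y_m\in K$. Let $M$ be the matrix $(H(y_j,y_k))_{j,k}$, and let $\Delta\subset\mathbb R^m$ be the simplex of probability vectors. Monotonicity gives $\mu^{\top}M\mu\le0$ for all $\mu\in\Delta$. If $M\Delta$ did not meet the cone $(-\infty,0]^m$, strict separation would give a nonzero $\mu\ge0$ with $\mu^\top M\lambda>0$ for all $\lambda\in\Delta$. Normalizing $\mu$ and taking $\lambda=\mu$ gives a contradiction. So $M\lambda\le0$ for some $\lambda\in\Delta$, and by convexity

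$$
H\Big(y_j,\sum_k\lambda_ky_k\Big)\le(M\lambda)_j\le0\qquad(j=1,\dots,m).
$$

Thus the sets $C(y)$ have the finite intersection property, and they have a common point $\bar x$. In particular, $G(y,\bar x)\le0$ for all $y\in K$.

For $y\in K$ and $0<t\le1$, set $y_t=(1-t)\bar x+ty$. Then

$$
0=G(y_t,y_t)\le(1-t)G(y_t,\bar x)+tG(y_t,y)\le tG(y_t,y).
$$

Hence $G(\bar x,y)\ge\limsup_{t\downarrow0}G(y_t,y)\ge0$. Finally, two solutions $x,x'$ satisfy $0\le G(x,x')+G(x',x)\le-\sigma\|x-x'\|^2$, so they coincide. $\square$

We now drop the index in (1.2) and consider the following hypotheses on $(F,\eta,\psi)$.

**(H1)** $F$ is monotone and upper hemicontinuous, $F(x,x)\ge0$, and $F(x,\cdot)$ is convex and lower semicontinuous for each $x\in K$.

**(H2)** $\eta$ is affine in its first argument and continuous in its second, and $\eta(x,y)=-\eta(y,x)$ for $x,y\in K$.

**(H3)** $\psi$ is skew-symmetric and continuous, and $\psi(x,\cdot)$ is convex for each $x\in K$.

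*Remark 2.3.* In [5] the system is written with $\psi(x,y)-\psi(x,x)$, but convexity is assumed in the first argument. The proof there uses the transposed expression $\psi(y,x)-\psi(x,x)$; see its formulas (3.10) and (3.37)–(3.42). Transposition preserves continuity and skew-symmetry. Therefore (H3) covers both consistent conventions, each of which requires convexity in the test variable $y$.

The printed combination cannot be kept. Take $X_i=K_i=\mathbb R$ and

$$
F_i(x,y)=x(y-x),\qquad \psi_i(x,y)=-y^2,\qquad \eta_i(y,x)=y-x,
$$

with $N_i=0$, $w_i=0$, $R_i=A_i\equiv\{0\}$, and the identity as the operator $T_i$ of Section 3. All the printed assumptions on these data hold, with arbitrarily small Lipschitz constants for $N_i$. Yet (1.3) reads $\bar x_iy-y^2\ge0$ for all $y\in\mathbb R$, which is impossible.

**Lemma 2.4.** *Assume (H1)–(H3).*

(a) *For every $p\in X^*$, the bifunction $G^p$ is standard and monotone. It is $\sigma$-strongly monotone whenever $F$ is.*

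(b) *Suppose also that $F$ is $\sigma$-strongly monotone and that $\|\eta(x,y)\|\le\tau\|x-y\|$ on $K\times K$. For $e\ge0$, call $x\in K$ an $e$-solution for $p$ if*

$$
G^p(x,y)\ge-\sigma e\|y-x\|\quad\forall y\in K.
$$

*If $x$ is an $e$-solution for $p$ and $x'$ is an $e'$-solution for $p'$, then*

$$
\|x-x'\|\le\frac{\tau}{\sigma}\|p-p'\|+e+e'. \tag{2.1}
$$

*Proof.* By (H1), $F(x,x)=0$. By (H2), $\eta(x,x)=0$ and $\eta$ is continuous in each argument on $K$. So $F$, $\langle p,\eta(y,x)\rangle$ and $\psi(x,y)-\psi(x,x)$ are standard, and so is their sum. The antisymmetry of $\eta$ and the skew-symmetry of $\psi$ give

$$
G^p(x,x')+G^{p'}(x',x)\le F(x,x')+F(x',x)+\langle p-p',\eta(x',x)\rangle. \tag{2.2}
$$

Taking $p=p'$ proves (a). In (b), put $r=\|x-x'\|$. Then (2.2) yields

$$
-\sigma(e+e')r\le-\sigma r^2+\tau\|p-p'\|r,
$$

and (2.1) follows. $\square$

## 3. Approximation by the Auxiliary Principle

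For $i\in I$, fix a bounded linear operator $T_i:X_i\to X_i^*$ that is *$\delta_i$-strongly positive*, meaning that $\langle T_ix,x\rangle\ge\delta_i\|x\|^2$ for all $x$, with $\delta_i>0$. Given $\rho>0$, $p\in X_i^*$ and $x\in K_i$, the auxiliary problem is to find $z\in K_i$ such that

$$
\rho\,G_i^p(z,y)+\langle T_i(y-z),z-x\rangle\ge0\quad\forall y\in K_i. \tag{3.1}
$$

The problem (AP) of [5] consists of the two problems (3.1) with $p=N_i(u_i,v_i)-w_i$.

**Theorem 3.1.** *Suppose that $(F_i,\eta_i,\psi_i)$ satisfies (H1)–(H3) and that $T_i$ is bounded, linear and $\delta_i$-strongly positive. Then $X_i$ is reflexive, and (3.1) has exactly one solution.*

*Proof.* The inner product $\frac12(\langle T_ix,y\rangle+\langle T_iy,x\rangle)$ defines an equivalent norm on $X_i$, so $X_i$ is reflexive. The bifunction $(z,y)\mapsto\langle T_i(y-z),z-x\rangle$ is standard. It is $\delta_i$-strongly monotone because

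$$
\langle T_i(y-z),z-x\rangle+\langle T_i(z-y),y-x\rangle=-\langle T_i(y-z),y-z\rangle.
$$

By Lemma 2.4(a), adding $\rho G_i^p$ preserves both properties. Apply Lemma 2.2. $\square$

*Remark 3.2.* Theorem 3.1 contains Theorems 3.1 and 3.2 of [5], read as in Remark 2.3. Neither the coercivity assumption of the first nor the reflexivity assumption of the second has to be imposed.

*Algorithm 3.3* ([5, Algorithm 3.4]). For $i\in I$, fix positive numbers $\rho_i^n$, $n\ge1$, and starting points $x_i^0\in K_i$, $u_i^0\in R_i(x_1^0)$, $v_i^0\in A_i(x_2^0)$. For $n\ge0$, put $p_i^n=N_i(u_i^n,v_i^n)-w_i$, and let $x_i^{n+1}\in K_i$ be the solution of

$$
\rho_i^{n+1}G_i^{p_i^n}(x_i^{n+1},y)+\langle T_i(y-x_i^{n+1}),x_i^{n+1}-x_i^n\rangle\ge0\quad\forall y\in K_i. \tag{3.2}
$$

Then choose $u_i^{n+1}\in R_i(x_1^{n+1})$ and $v_i^{n+1}\in A_i(x_2^{n+1})$ with

$$
\begin{aligned}
\|u_i^{n+1}-u_i^n\|&\le\Big(1+\frac1{n+1}\Big)\mathcal H\big(R_i(x_1^{n+1}),R_i(x_1^n)\big),\\
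\|v_i^{n+1}-v_i^n\|&\le\Big(1+\frac1{n+1}\Big)\mathcal H\big(A_i(x_2^{n+1}),A_i(x_2^n)\big).
\end{aligned} \tag{3.3}
$$

These choices, which go back to Nadler [7], are always possible. If the Hausdorff distance is positive, it is enough to take a nearly closest point. If it is zero, the two closed sets coincide and the previous point can be kept.

**Theorem 3.4.** *For each $i\in I$, assume the hypotheses of Theorem 3.1 and the following:*

(i) *$F_i$ is $\sigma_i$-strongly monotone, and $\|\eta_i(x,y)\|\le\tau_i\|x-y\|$;*

(ii) *$\|N_i(u,v)-N_i(u',v')\|\le\beta_i\|u-u'\|+\xi_i\|v-v'\|$;*

(iii) *$R_i$ and $A_i$ are Lipschitz for $\mathcal H$, with constants $k_i$ and $\mu_i$;*

(iv) *$\rho_i^n\to+\infty$.*

*Assume also that*

$$
\Lambda=\max\{\theta_1+\theta_2,\ \vartheta_1+\vartheta_2\}<1,\qquad
\theta_i=\frac{\tau_i\beta_ik_i}{\sigma_i},\quad \vartheta_i=\frac{\tau_i\xi_i\mu_i}{\sigma_i}. \tag{3.4}
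$$

*Then the sequences $x_i^n,u_i^n,v_i^n$ of Algorithm 3.3 converge strongly, and their limits solve (SGMEP).*

*Proof.* Put

$$
a_i^n=\|x_i^{n+1}-x_i^n\|,\qquad d_n=a_1^n+a_2^n,\qquad
\varepsilon_n=\max_{i\in I}\frac{\|T_i\|}{\sigma_i\rho_i^{n+1}},
$$

so that $\varepsilon_n\to0$. Dividing (3.2) by $\rho_i^{n+1}$ shows that

$$
x_i^{n+1}\text{ is an }(\varepsilon_na_i^n)\text{-solution for }p_i^n. \tag{3.5}
$$

For $n\ge1$, (3.3) and (iii) give

$$
\|u_i^n-u_i^{n-1}\|\le\Big(1+\frac1n\Big)k_ia_1^{n-1},\qquad
\|v_i^n-v_i^{n-1}\|\le\Big(1+\frac1n\Big)\mu_ia_2^{n-1}. \tag{3.6}
$$

Apply (2.1) to $x_i^{n+1}$ and $x_i^n$, and bound $\|p_i^n-p_i^{n-1}\|$ by (ii) and (3.6). This gives

$$
a_i^n\le\Big(1+\frac1n\Big)\big(\theta_ia_1^{n-1}+\vartheta_ia_2^{n-1}\big)+\varepsilon_na_i^n+\varepsilon_{n-1}a_i^{n-1}.
$$

Summing over $i$, we obtain

$$
(1-\varepsilon_n)d_n\le\Big[\Big(1+\frac1n\Big)\Lambda+\varepsilon_{n-1}\Big]d_{n-1}.
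$$

Fix $q\in(\Lambda,1)$. Then $d_n\le qd_{n-1}$ for all large $n$, so $\sum d_n<\infty$. By this and (3.6), the sequences $x_i^n,u_i^n,v_i^n$ have summable increments. Let $\bar x_i\in K_i$, $\bar u_i$ and $\bar v_i$ be their limits. Since

$$
\operatorname{dist}\big(\bar u_i,R_i(\bar x_1)\big)\le\|\bar u_i-u_i^n\|+k_i\|x_1^n-\bar x_1\|\longrightarrow0,
$$

we have $\bar u_i\in R_i(\bar x_1)$. In the same way, $\bar v_i\in A_i(\bar x_2)$.

By (ii), $p_i^n\to\bar p_i=N_i(\bar u_i,\bar v_i)-w_i$. As $X_i$ is reflexive, Lemmas 2.2 and 2.4(a) provide a $0$-solution $z_i$ for $\bar p_i$. Apply (2.1) again, this time to $x_i^{n+1}$ and $z_i$:

$$
\|x_i^{n+1}-z_i\|\le\frac{\tau_i}{\sigma_i}\|p_i^n-\bar p_i\|+\varepsilon_na_i^n\longrightarrow0.
$$

Hence $\bar x_i=z_i$, which is (1.3). $\square$

## 4. Commentaries

1. Theorem 3.4 is [5, Theorem 3.5], with the same algorithm and the same constant $\Lambda$, and with the correction in Remark 2.3. The parameters $\rho_i^n$ need not be increasing.

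2. No result of [5] or [6] is used. Lemma 2.2 replaces Lemmas 2.10 and 2.13, Proposition 2.12 and Remark 2.14 of [5]. Its quadratic term makes the sets $C(y)$ weakly compact from the outset, so no truncation or coercivity condition is needed. The last application of (2.1) replaces formulas (3.33)–(3.43) of [5]. No limit along the iterates is ever taken inside $F_i$, $\eta_i$ or $\psi_i$.

3. The statement of Lemma 2.2 belongs to the known theory of monotone equilibrium problems [1], and its ingredients are classical. The matrix step is the usual argument that a symmetric zero-sum game has value zero. The segment argument is due to Minty [8] and appears for bifunctions in [1, Lemma 3]. Quadratically regularized Minty problems are studied in [9]. Convexity has been used in place of Brouwer's theorem for monotone problems in [8], by Granas and Lassonde [10], and by Crouzeix [11]. Boţ and Grad [12] treat monotone bifunctions by representative functions.

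4. Estimates such as (2.1) are familiar in sensitivity analysis; see [13]. The inner product in Theorem 3.1 is a standard device of Lax–Milgram theory; see [14]. Comparing consecutive iterates follows [5]. The contribution of this note is the reduction of the whole theorem to Lemma 2.2 and the estimate (2.1), through the observation (3.5).

## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] K. R. Kazmi and F. A. Khan, "Auxiliary problems and algorithm for a system of generalized variational-like inequality problems," *Applied Mathematics and Computation*, vol. 187, pp. 789–796, 2007.

[3] X. P. Ding and Z. B. Wang, "The auxiliary principle and an algorithm for a system of generalized set-valued mixed variational-like inequality problems in Banach spaces," *Journal of Computational and Applied Mathematics*, vol. 233, pp. 2876–2883, 2010.

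[4] X. P. Ding, "Auxiliary principle and approximation solvability for system of new generalized mixed equilibrium problems in reflexive Banach spaces," *Applied Mathematics and Mechanics*, vol. 32, pp. 231–240, 2011.

[5] H. Mahdioui and O. Chadli, "On a system of generalized mixed equilibrium problems involving variational-like inequalities in Banach spaces: existence and algorithmic aspects," *Advances in Operations Research*, vol. 2012, Article ID 843486, 2012.

[6] O. Chadli, Z. Chbani, and H. Riahi, "Equilibrium problems with generalized monotone bifunctions and applications to variational inequalities," *Journal of Optimization Theory and Applications*, vol. 105, pp. 299–323, 2000.

[7] S. B. Nadler, "Multi-valued contraction mappings," *Pacific Journal of Mathematics*, vol. 30, pp. 475–488, 1969.

[8] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

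[9] G. Bigi and M. Passacantando, "Auxiliary problem principles for equilibria," *Optimization*, vol. 66, 2017.

[10] A. Granas and M. Lassonde, "Some elementary general principles of convex analysis," *Topological Methods in Nonlinear Analysis*, vol. 5, pp. 23–37, 1995.

[11] J.-P. Crouzeix, "An elementary proof of the existence of solutions of a monotone variational inequality in the finite-dimensional case," *Journal of Optimization Theory and Applications*, vol. 168, 2016, doi:10.1007/s10957-015-0760-6.

[12] R. I. Boţ and S.-M. Grad, "Approaching the maximal monotonicity of bifunctions via representative functions," arXiv:1105.5550, 2011.

[13] M. Aït Mansour and H. Riahi, "Sensitivity analysis for abstract equilibrium problems," *Journal of Mathematical Analysis and Applications*, vol. 306, pp. 684–691, 2005.

[14] S. Ramaswamy, "The Lax–Milgram theorem for Banach spaces. I," *Proceedings of the Japan Academy, Series A*, vol. 56, no. 10, 1980.
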